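# BooVI with Nonsmooth Links: How Much Extrapolation Is Needed, and at What Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrapped value iteration (BooVI) explores by ranking posterior samples of an action value and stretching the gap between a high-ranked sample and the sample mean by a factor $\nu$. It is meant for nonlinear approximators, but its $\widetilde O(d^{3/2}H^2\sqrt K)$ regret bound concerns linear ones. Here $d$ is the dimension, $H$ the horizon and $K$ the number of episodes.

We study generalized linear models whose known links have slopes in $[1/2,1]$ and may have kinks. We assume Bellman closure and exact sampling, and allow arbitrary initial states. Take a unit ridge parameter, and let $K\gtrsim d$ and the sample sizes be polynomial in $d$. At every likelihood scale $\sigma$, the extrapolation needed to avoid linear regret is $\widetilde\Theta(d\max\{1,H^2/\sigma^2\})$. Thus no temperature can replace extrapolation, although the two are interchangeable in linear models. Over tunings with a fixed sample size and rank, the best worst-case regret lies between $\widetilde\Omega(\min\{K,d^2H\sqrt K\})$ and $\widetilde O(d^2H^2\sqrt K)$. The hard instances use only translates of the identity and of a leaky ReLU.

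## 1 Introduction

Posterior sampling appeals in reinforcement learning (RL) because it needs no formula for a confidence bonus. Worst-case guarantees, however, often need more optimism than the posterior supplies. There are two common ways to add it.

- **Inflation** raises the temperature of the posterior. It underlies the worst-case analyses of linear Thompson sampling [3, 4] and of randomized value iteration [5, 6].
- **Extrapolation** leaves the posterior alone and magnifies the spread of its predictions by a factor $\nu$. Liu, Cai, Yang and Wang [1] use it in BooVI, which matches the $\widetilde O(d^{3/2}H^2\sqrt K)$ regret of optimistic least-squares value iteration [2] in linear MDPs.

In a linear model with a fixed ridge parameter, BooVI's bonus depends on $\nu$ and the likelihood scale $\sigma$ only through $\nu\sigma$. Linear theory therefore says little about the difference between the two devices. Liu et al. propose BooVI for general approximators. They expect its guarantee to carry over to models with linear structure, and report that small $\nu$ works in a synthetic experiment. We ask how far the guarantee extends, and how far $\nu$ can be reduced, when the model is only slightly nonlinear.

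We consider generalized linear models with known links of slope between $1/2$ and $1$, under Bellman closure and exact sampling. Write $\kappa=\max\{1,H/\sigma\}$. We suppress logarithms, including those of $K$ and the sample sizes. The lower bounds use a prescribed sequence of initial states and the parameter range (4.1).

- **Extrapolation is necessary.** If $\nu\lesssim d\kappa^2$, regret can be linear with two actions, whichever ranks are used (Theorem 4.3). For large $H$, this includes the tuning $\sigma=1$, $\nu=dH$ of [1].
- **The linear rate is lost.** Every tuning with a fixed sample size and rank has worst-case regret $\gtrsim\min\{K,d^2H\sqrt K\}$. So does every tuning that draws its rank from the top $1/d$ fraction, as in [1] (Theorem 4.4).
- **Both exponents of $d$ are attained.** With a unit ridge parameter, logarithmically many samples and $\nu\approx d\kappa^2$, regret grows as $\sqrt K$. At $\sigma=H$ it is $\widetilde O(d^2H^2\sqrt K)$ (Theorem 4.5). The posterior need not be log-concave or unimodal.

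The threshold has a simple explanation when $\kappa=1$. Integrating out $d$ nuisance weights can push a posterior marginal $\sqrt d$ standard errors from the truth. A kink can stop the marginal there and compress it to $1/\sqrt d$ standard errors. Extrapolation must then make up the ratio $d$.

**More Related Work.** The closest lower bound is that of Hamidi and Bayati [8]. They accumulate small biases from many blocks of coordinates, so that uninflated linear Thompson sampling abandons the best action. We borrow this plan. Inflation repairs their example, whereas our bias grows with the temperature. The bias is an incidental-parameter effect in the sense of Neyman and Scott [9]. Zhang [10] shows that Thompson sampling can fail on a finite model class in which the preferred action is uninformative. Neither work treats extrapolation.

Randomized methods for generalized linear bandits usually sample from a Gaussian approximation or perturb the data [4, 11]. Jaiswal et al. [12] obtain regret $\widetilde O(d^{3/2}\sqrt K)$ for exact tempered posteriors under Bernstein–von Mises conditions. These control the Hessian of the log-likelihood and exclude our links. Wang et al. [7] obtain the exponent $3/2$ in RL using a smooth link and an explicit bonus.

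## 2 Background

**Episodic Markov Decision Process.** An MDP has horizon $H\ge2$, a finite action set, kernels $\mathcal P_h$ and deterministic rewards $r_h\in[0,1]$. We let each state determine its timestep. The initial state $s_1^k$ of episode $k$ is arbitrary, but is chosen before the learner draws that episode's samples. With $\pi^k$ the policy of episode $k$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The leaky ReLU is $\rho(t)=\max\{t,t/2\}$.

## 3 Bootstrapped Value Iteration

We recall the algorithm of [1] for a parameterization $Q(s,a;\omega)$ with $\omega\in\mathbb R^d$. In episode $k$, it has a sample size $N_k$ and picks a possibly random rank $m_k\in\{1,\dots,N_k\}$. We count ranks from the top.

Set $\widetilde V_{H+1}^k=0$. For $h=H,\dots,1$, form the targets $y_h^\tau=r_h^\tau+\widetilde V_{h+1}^k(s_{h+1}^\tau)$ and draw $N_k$ independent weights from
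$$p_h^k(\omega)\propto\exp\Big\{-\frac1{2\sigma^2}\Big(\lambda\|\omega\|^2+\sum_{\tau<k}\big(y_h^\tau-Q(s_h^\tau,a_h^\tau;\omega)\big)^2\Big)\Big\}.$$
At $(s,a)$, let $\widehat Q$ be the mean of the sampled values and $Q^{[m]}$ their $m$-th largest. For $\nu\ge1$, the *index* is
$$I(s,a)=\widehat Q+\nu\big(Q^{[m_k]}-\widehat Q\big).$$
Truncating the index to $[0,H-h+1]$ gives $\widetilde Q_h^k$. Put $\widetilde V_h^k=\max_a\widetilde Q_h^k$, and let $\pi^k$ be greedy.

The analysis in [1] uses $\sigma=\lambda=1$, $\nu=dH$, polynomial $N_k$, and ranks with $m_k\le N_k/d$. We also allow $\sigma,\lambda>0$ to be tuned. The case $\nu=1$ contains tempered Thompson sampling, the maximum of several samples, and empirical posterior quantiles.

## 4 Main Results

**Definition 4.1 (Generalized Linear Parameterization).** We take $Q(s,a;\omega)=f_{s,a}(\langle\phi(s,a),\omega\rangle)$. The features and links are known, $\|\phi(s,a)\|\le1$, and
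$$\tfrac12(t-t')\le f_{s,a}(t)-f_{s,a}(t')\le t-t'\qquad\text{for }t\ge t'.$$

Call a state *known* if all its features vanish. Let $\mathcal V_h$ consist of the $[0,H-h+1]$-valued functions that equal the truncation of $\max_af_{s,a}(0)$ at every known state $s$ of step $h$. Every $\widetilde V_h^k$ belongs to $\mathcal V_h$.

**Assumption 4.2 (Closure).** For each $h$ and $V\in\mathcal V_{h+1}$, there is $\omega_V$ with $\|\omega_V\|\le2H\sqrt d$ such that $r_h+\mathcal P_hV=Q(\cdot,\cdot;\omega_V)$ at step $h$.

Linear MDPs satisfy this with identity links. The assumption is a version of the closure condition of [7].

**Lower Bounds.** Let $\kappa=\max\{1,H/\sigma\}$ and $L=\log(eK\max_kN_k)$. For a sufficiently large $C$, we assume
$$\lambda\le\max\{\sigma^2,H^2\},\qquad K\ge Cd(1+\lambda),\qquad d\ge CL.\tag{4.1}$$
A *hard instance* is a finite MDP with a deterministic sequence of initial states that satisfies Assumption 4.2 with $\omega_V=0$. Each of its links has the form $t\mapsto a+t$ or $t\mapsto a+\rho(t+b)$. In particular, the true weight is the mode of the prior.

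**Theorem 4.3 (Necessary Extrapolation).** There is an absolute constant $c_0>0$ such that the following holds under (4.1). If $\nu\le c_0d\kappa^2/L$, there is a hard instance with two actions on which, for every rank rule, $\mathrm{Regret}(K)\ge K/8$ with probability at least $1/2$.

The tuning of [1] meets this condition on $\nu$ whenever $H\ge L/c_0$. The choice $\nu=1$ meets it at every $\sigma$.

**Theorem 4.4 (Regret Lower Bound).** Assume (4.1) and one of the following:

(a) $N_k=N$ and $m_k=m$ for all $k$;

(b) $m_k\le N_k/d$ for all $k$.

For every $\nu\ge1$, there is a hard instance with
$$\mathbb E\,\mathrm{Regret}(K)\ge c\min\big\{K,\ d^2H\sqrt K/L^2\big\}.$$

This instance may depend on the tuning and may have exponentially many actions. Under (b), it has at most $d$ actions.

**Upper Bound.** Let $\iota=\log\big(edHK\nu(\sigma+\sigma^{-1})\big)$.

**Theorem 4.5 (Sufficient Extrapolation).** Suppose Assumption 4.2 holds. Take $\lambda=1$, any $\sigma>0$, $N_k=2+\lceil\log_2(KH^2)\rceil$ and $m_k=1$. If $\nu\ge Cd\kappa^2\iota^3$, then
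$$\mathbb E\,\mathrm{Regret}(K)=O\big(\nu\sigma\kappa\,dH\sqrt K\,\iota^{3/2}\big).$$
In particular, $\sigma=H$ and a suitable $\nu=\widetilde O(d)$ give $\widetilde O(d^2H^2\sqrt K)$.

For $\lambda=1$, the threshold for $\nu$ is thus determined in $d$, $H$ and $\sigma$, up to logarithms. The regret bounds agree in $d$ and $K$ once $K\ge d^4H^2$, and differ by a factor $H$. An explicit bonus retains the exponent $3/2$ on the same class (Remark D.2), so the extra $\sqrt d$ is due to BooVI.

## 5 Proof of the Main Results

Theorem 4.5 is proved in Appendix D. This section proves the lower bounds and assumes (4.1) throughout.

**Instances.** From step 2 onward, the MDP consists of two chains of known states, with links giving their true values. One chain pays $0$ per step and the other pays $1$. Hence $\widetilde V_2^k$ is exact, and only the posterior at step 1 matters. We use the coordinates $x=\omega\sqrt\lambda/\sigma$, in which the prior is $\mathcal N(0,I)$.

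A *measurement* is a function $g(x)=\rho(\langle u,x\rangle+b)-\rho(b)$ with $\|u\|\le C_0$. The absolute constant $C_0$ is chosen to cover the measurements below. Let $J=\lceil C_0^2\lambda\rceil$. We realize $g$ by an initial state with identical actions, reward $1/2$, feature $u\sqrt{\lambda/J}$, and
$$Q=Q^*+\sigma J^{-1/2}g(x).$$
By positive homogeneity, its link is a translate of $\rho$. Presenting this state $J$ times multiplies the posterior by a constant times $\exp\{-(g(x)-\xi)^2/2\}$. There are two types of measurement.

- An *exact* measurement leads to the zero chain, and $\xi=0$.
- A *noisy* measurement leads to either chain with probability $1/2$. Then $\xi$ is $\varsigma J^{-1/2}$ times a sum of $J$ independent signs, where $\varsigma=(H-1)/(2\sigma)$.

Each instance begins with $O(d)$ measurements, which take at most $K/2$ episodes. All later episodes start at one *decision state*, whose actions lead to the zero chain. An action there with reward $r$ has $Q=r+\langle v,x\rangle$. Its feature has norm at most one if $\|v\|\le\sigma/\sqrt\lambda$, and (4.1) gives $\sigma/\sqrt\lambda\ge1/\kappa$. A *safe* action has $v=0$, so its index is exact and playing it leaves the posterior unchanged. Assumption 4.2 holds with $\omega_V=0$.

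**Pinning the Posterior.** A single nuisance weight exerts a force on any coordinate that is measured together with it.

**Lemma 5.1.** Let $\kappa'\in\{1,\kappa\}$. There are a sign and a measurement type, exact if $\kappa'=1$, such that
$$G(t)=\log\int\exp\big\{-\tfrac12(\rho(x\pm t)-\xi)^2-\tfrac12x^2\big\}\,dx$$
is smooth and satisfies, for all $t\in[0,c\kappa']$ and $s\in\mathbb R$,
$$\mathbb E_\xi G'(t)\ge c\kappa',\qquad \mathbb E_\xi G'(t)^2\le C\kappa'^2,\qquad |G(t+s)-G(t)-sG'(t)|\le Cs^2.$$

*Proof.* See Appendix A. □

We now balance $M$ such forces against a kink.

**Lemma 5.2 (Pinning).** Let $M\ge C$. Each of the following can be achieved by $M+2$ measurements on coordinates $(z,x_1,\dots,x_M)$. Here $w=z/R$ for a deterministic $R$, and $p$ is the posterior.

(i) We have $R\asymp\kappa\sqrt M$. With probability at least $3/4$ over the noise, $p(|w-1|>t/R^2)\le Ce^{-t/4}$ for all $t\ge0$.

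(ii) Fix any $q\in[e^{-cM},1/2]$. The measurements are exact and $R\asymp\sqrt M$. For some $b\in[0,3/4]$ and all $t\ge0$,
$$p(w<b)=q,\qquad p\big(w\ge b,\ |w-1|>t/R^2\big)\le Ce^{-t/4}.$$

*Proof.* Apply Lemma 5.1 with $\kappa'=\kappa$ for (i) and $\kappa'=1$ for (ii). Measure $\rho(x_i\pm\epsilon z)$ for $i\le M$, where $\epsilon=\gamma/\sqrt M$ and $\gamma$ is a small absolute constant. Choose $R\in(0,c\kappa'/\epsilon)$ with
$$9.5\,R=M\epsilon\,\mathbb E_\xi G'(\epsilon R).$$
A solution exists because the right side is larger at $R=0$ and, for small $\gamma$, smaller at the other endpoint. The equation gives $R\asymp\kappa'\sqrt M$, so $R\ge\kappa'$ for large $M$.

For $b\in[0,3/4]$, define
$$u_b(w)=\frac{w^2}2+2\Big(\rho(w-1)+\frac12\Big)^2+\frac{14}{1+b}\big(\rho(b-w)-b\big)^2.$$
The prior on $z$ and two exact measurements of $z$ contribute the factor $e^{-R^2u_b(w)}$. We have
$$u_b'(w)=\begin{cases}\big(2+\frac{28}{1+b}\big)w,&w<b,\\[2pt] 2w+7\frac{w+b}{1+b},&b<w<1,\\[2pt] 5w-2+7\frac{w+b}{1+b},&w>1.\end{cases}$$
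Thus $u_b-w^2$ is convex on $[b,\infty)$, and on all of $\mathbb R$ if $b=0$. The one-sided derivatives of $u_b$ at $1$ are $9$ and $10$.

Integrating out $x_i$ contributes $e^{G_i(\epsilon Rw)}$, where the $G_i$ are independent copies of $G$. Expand these at $w=1$ using Lemma 5.1. The density of $w$ is then proportional to $e^{-R^2\Psi_b(w)}$, where
$$\Psi_b(w)=u_b(w)-u_b(1)-F(w-1)+E(w),\qquad F=\frac\epsilon R\sum_{i}G_i'(\epsilon R),$$
and $|E(w)|\le C\gamma^2(w-1)^2\le(w-1)^2/100$.

The variable $F$ has mean $9.5$ and variance $O(1/M)$. Hence $|F-9.5|\le1/4$ with probability at least $3/4$, and $F=9.5$ for exact measurements. On this event,
$$\Psi_b(w)\ge|w-1|/4\quad(w\ge b),\qquad \Psi_b(w)\le14(w-1)\quad(1\le w\le2).$$
The second inequality bounds the normalizing constant below by $c/R^2$. The first then gives the tail bound in (ii). For $b=0$, the first inequality holds on all of $\mathbb R$, which proves (i).

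It remains to choose $b$ in (ii). The mass $p(w<b)$ is continuous in $b$, and at $b=0$ it is at most $Ce^{-R^2/4}\le e^{-cM}$. At $b=3/4$,
$$u_b(w)-u_b(1)-9.5(w-1)=9w^2-9.5w+2.375\le-\tfrac18\qquad\text{on }[0.5,0.55].$$
This interval has unnormalized mass at least $e^{R^2/10}/20$, while $[3/4,\infty)$ has at most $8/R^2$. So $p(w<b)\ge1/2$ at $b=3/4$, and the intermediate value theorem finishes the proof. □

**Proof of Theorem 4.3.** Use Lemma 5.2(i) with $M=d-1$. The decision state has a safe action with reward $1/2$, and an action with reward $3/4$ and $Q=3/4-w/2$. The latter is admissible since $R\ge\kappa$.

The posterior stays fixed while only the safe action is played. Draw all subsequent samples from this fixed posterior in advance, and use them until the other action is first played. With probability at least $(3/4)^2$, all of them satisfy $|w-1|\le\delta$, where $\delta=CL/R^2$. The index of the better action is then at most $1/4+\nu\delta$, which is below $1/2$ for small $c_0$. That action is never played, and at least $K/2$ episodes lose $1/4$ each. □

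**Large Extrapolation.** Three lemmas cover the remaining tunings. In the first, a small second mode pulls the mean above the chosen order statistic, so extrapolation lowers the index.

**Lemma 5.3 (Middle Ranks).** There is an absolute constant $C_1\ge1$ with the following property. Suppose $N,m$ are fixed, $m\ge C_1L$, $m/N\ge C_1L/d$ and $\nu\ge c_0d\kappa^2/L$. Then some hard instance has expected regret at least $K/16$.

*Proof.* Use Lemma 5.2(ii) with $M=d-1$ and $q=m/(2N)$. Offer a safe action with reward $1/2$, and an action with reward $3/4$ and $Q=3/4-w/\kappa$. Put $Y=1-w$ and $\delta=CL/R^2$. For large $C_1$, we have $64\delta\le m/N$.

Couple the samples as in the preceding proof. By Chernoff's inequality and a union bound, both of the following hold in every decision episode with probability at least $1/2$:

- the number of samples with $w<b$ lies in $[m/4,m)$;
- all other samples have $|Y|\le\delta$.

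Samples with $w<b$ have $Y>1/4$. Hence $|Y^{[m]}|\le\delta$, and the sample mean $\widehat Y$ satisfies
$$\widehat Y-Y^{[m]}\ge \frac m{16N}-2\delta\ge \frac m{32N}.$$
The index of the better action is therefore
$$\frac34-\frac1\kappa\Big[1-Y^{[m]}+(\nu-1)\big(\widehat Y-Y^{[m]}\big)\Big]\le\frac34-\frac{\nu m}{32\kappa N}\le\frac34-\frac{c_0C_1}{32}<\frac12.$$
That action is never played. □

The other two lemmas show that high ranks explore too much.

**Lemma 5.4 (Extreme Quantiles).** Let $D$ be an integer with $1\le D\le cd$, and suppose $m_k\le N_k/(16D)$ for all $k$. Some hard instance with $D+1$ actions has expected regret at least $c\min\{K,\nu\sigma\sqrt{dDK}\}$.

*Proof.* See Appendix B. □

**Lemma 5.5 (Small Ranks).** Suppose $N,m$ are fixed, $m<N$ and $m\le d/100$. Some hard instance has expected regret at least $c\min\{K,\nu\sigma d\sqrt K/m\}$.

*Proof.* See Appendix C. □

**Proof of Theorem 4.4.** If $\nu\le c_0d\kappa^2/L$, apply Theorem 4.3. If $m=N$ in case (a), the index never exceeds the smallest sampled value. The proof of Theorem 4.3 then applies as it does for $\nu=1$.

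Otherwise $\nu\sigma\ge c_0dH/L$, because $\kappa^2\sigma\ge H$. There are three cases.

1. If (b) holds, or if (a) holds with $m/N\le C_1L/d$, apply Lemma 5.4 with $D\asymp d/L$. This gives $c\min\{K,d^2H\sqrt K/L^{3/2}\}$.
2. If (a) holds with $m\le C_1L$, apply Lemma 5.5, which (4.1) permits. This gives $c\min\{K,d^2H\sqrt K/L^2\}$.
3. In the remaining case, Lemma 5.3 gives $K/16$. □

## 6 Conclusion

A kink in the link separates extrapolation from inflation. In the regime studied here, BooVI needs extrapolation of order $d\max\{1,H^2/\sigma^2\}$, and that amount suffices up to logarithms. With a fixed rank, the best exponent of $d$ in its regret rises from $3/2$ to $2$.

Several questions remain. Our regret bounds differ by a factor $H$. Theorem 4.4 does not cover ranks drawn from a wide window, although Theorem 4.3 does. The lower bounds also use kinks, state-dependent offsets and prescribed initial states. They do not settle the model of [7], which has one link of bounded curvature and a fixed initial distribution.

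## A Proof of Lemma 5.1

First take the plus sign. Let $y$ have density proportional to $e^{-W}$, where
$$W(y)=\tfrac12(\rho(y)-\xi)^2+\tfrac12(y-t)^2.$$
A change of variables gives
$$G(t+s)-G(t)=\log\mathbb E\,e^{s(y-t)}-s^2/2,\qquad G'(t)=\mathbb Ey-t.\tag{A.1}$$
Let $y_0(t)$ minimize $W$. We claim that if $\xi\le0$ or $t\ge0$, then $y-\mathbb Ey$ is sub-Gaussian with an absolute constant, and $|\mathbb Ey-y_0(t)|\le C$.

If $\xi\le0$, then $W-y^2/2$ is convex. Such a law is $1$-sub-Gaussian about its mean [13]. Integration by parts also gives $\mathbb E(y-y_0)^2\le\mathbb E[W'(y)(y-y_0)]=1$.

If $\xi>0$ and $t\ge0$, then $y_0=(\xi+t)/2$. For $y\ge0$ we have $W(y)-W(y_0)=(y-y_0)^2$. For $y<0$,
$$W(y)-W(y_0)\ge y_0^2+y^2/2\ge(y-y_0)^2/3.$$
The density is therefore at most $2e^{-(y-y_0)^2/3}$, which proves the claim. In both cases, (A.1) and Jensen's inequality give the third bound of the lemma.

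*Noisy measurement.* Suppose $\kappa'=\kappa$ and $\varsigma$ exceeds a large constant, so that $\varsigma\asymp\kappa$. We have $y_0(0)=\xi/2$ for $\xi>0$ and $y_0(0)=2\xi/5$ for $\xi\le0$. The map $y_0$ is $1$-Lipschitz on $t\ge0$. For $\xi>0$ this follows from its formula, and for $\xi\le0$ it is the proximal map of a convex function. Thus $|G'(t)-y_0(0)|\le2t+C$.

Since $\xi$ is symmetric with $\mathbb E\xi^2=\varsigma^2$ and $\mathbb E\xi^4\le3\varsigma^4$,
$$\mathbb E_\xi\,y_0(0)=\mathbb E|\xi|/20\ge\varsigma/(20\sqrt3).$$
The first two bounds follow for $0\le t\le c\varsigma$.

*Exact measurement.* In all other cases $\kappa'\le C$, and we take $\xi=0$. At $t=0$, the density of $y$ is proportional to $e^{-y^2}$ for $y>0$ and to $e^{-5y^2/8}$ for $y<0$. Hence $G'(0)$ is a negative absolute constant. Choosing the minus sign replaces $G(t)$ by $G(-t)$. The first two bounds then follow by continuity. □

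## B Proof of Lemma 5.4

We build a posterior under which, with constant probability, at least one of $D$ coordinates has size of order $\sqrt d$.

**A Block with Negative Curvature.** Apply Lemma 5.2(ii) with $q=1/2$ and a large absolute constant $M_1$ in place of $M$. Then $p(w<3/4)\ge1/2$ and $p(w\ge7/8)\ge1/4$, so $\mathrm{Var}_p(z)\ge cR^2>1$. Call this design a block.

Replace $z$ by $z+t$ in every measurement of a block and integrate out its coordinates. Shifting the Gaussian prior shows that the marginal likelihood is multiplied by $e^{-t^2/2}\mathbb E_pe^{tz}$. Two blocks with shifts $t$ and $-t$ thus contribute $e^{\psi(t)}$, where
$$\psi(t)=\log\mathbb E_pe^{tz}+\log\mathbb E_pe^{-tz}-t^2.$$
This function is smooth and even, with $\psi(0)=0$, $\psi''(0)>0$ and $\psi''\ge-2$. It is bounded above because every likelihood factor is at most one. Hence $0<\sup_{t\ne0}\psi(t)/t^2<\infty$. We may fix absolute constants $\theta,t_0>0$ such that
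$$\theta^2\psi(t)\le1.4\,t^2\quad\text{for all }t,\qquad\theta^2\psi(t_0)\ge1.3\,t_0^2.$$

**The Instance.** Let $M\asymp d$ be a power of two with $M(2M_1+3)\le d$. Taking $c$ small ensures $D\le M$. Let $A$ consist of $D$ columns of an $M\times M$ Hadamard matrix, so its entries are $\pm1$ and $A^\top A=MI$.

Introduce coordinates $v\in\mathbb R^D$. For each $i\le M$, use two fresh blocks with shifts $\pm t_i$, where $t_i=\theta(Av)_i/\sqrt M$. The coefficient vector of $t_i$ has norm at most $\theta$, so these are valid measurements.

Let $r=t_0\sqrt M/(3\theta)\asymp\sqrt d$. For each $j$, add the two exact measurements $\rho(r\pm v_j)-r$. Together with the prior, they contribute $e^{-U(v_j)}$, where
$$U(t)=\tfrac12\big[t^2+(\rho(r+t)-r)^2+(\rho(r-t)-r)^2\big].$$
The function $U$ is even and equals $1.5t^2$ on $[-r,r]$. Moreover, $U(3r)=11r^2$ and $U(t)-1.5t^2$ is concave.

At the decision state, action $j\le D$ has reward $1/2$ and $Q=1/2+\eta v_j$, where $\eta=\sigma\sqrt{D/(50K)}$. It is admissible by (4.1). A safe action has reward $1/2+\Delta$, where $\Delta=\min\{1/4,\nu\eta r/2\}$.

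**The Posterior.** After $K_j$ plays of each action $j$, the density of $v$ is proportional to $e^\Phi$, where
$$\Phi(v)=\sum_i\psi(t_i)-\sum_jU(v_j)-\sum_jq_jv_j^2,\qquad q_j=\frac{K_jD}{100K}.$$
Since $\sum_it_i^2=\theta^2\|v\|^2$, we have $\Phi(v)\le-0.1\|v\|^2$ on $[-r,r]^D$. This cube has unnormalized mass at most $(10\pi)^{D/2}$.

The $q_j$ average at most $0.01$, so some $j$ has $q_j\le0.01$. At $v^0=3re_j$, every $t_i$ equals $\pm t_0$, and
$$\Phi(v^0)\ge(11.7-11-0.09)\,r^2\ge r^2/2.$$
The function $\Phi(v)+\sum_j(\theta^2+1.5+q_j)v_j^2$ is convex. Bound it below by a supporting hyperplane at $v^0$ and integrate. The resulting linear term can only increase the Gaussian integral, so
$$\int e^\Phi\ge e^{r^2/2}\prod_j\Big(\frac\pi{\theta^2+1.5+q_j}\Big)^{1/2}\ge e^{r^2/2}\Big(\frac\pi{\theta^2+2}\Big)^{D/2}.$$
The last step is the AM–GM inequality. For $D\le cd$, the cube therefore has posterior probability at most $1/2$. As $\Phi$ is even, after every history some action $j$ has $p(v_j>r)\ge1/(4D)$.

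**Regret.** Condition on the history and the rank, and fix such a $j$. The number of samples with $v_j>r$ is binomial with mean at least $4m_k$. By Chernoff's inequality, it is below $m_k$ with probability at most $e^{-9/8}<1/3$. By symmetry, the sample mean of $v_j$ is nonpositive with probability $1/2$.

With probability at least $1/6$, the index of $j$ is thus at least $1/2+\nu\eta r$, and the safe action is not played. The expected regret is at least $K\Delta/12$, as required. □

## C Proof of Lemma 5.5

We use no measurements. For each $u$ in a finite $d^{-2}$-net of the unit ball, include an action with reward $1/2$ and $Q=1/2+\eta\langle u,x\rangle$, where $\eta=\sigma\sqrt{d/K}$. A safe action has reward $1/2+\Delta$, where $\Delta=\min\{1/4,\nu\eta\sqrt d/(32m)\}$.

After any history, the posterior is $\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$ and $\operatorname{tr}\Sigma^{-1}\le2d$. The eigenvectors of $\Sigma^{-1}$ with eigenvalue at most $4$ span a space $E$ of dimension $d'\ge d/2$.

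Write the samples as $x^i=\Sigma^{1/2}g^i$, and use bars for sample means. Let $X$ be the $m\times d'$ matrix whose rows are the projections of $g^i-\bar g$ onto $E$, for $i\le m$. It is distributed as $S^{1/2}\Xi$, where $\Xi$ is standard Gaussian and
$$S=I-\mathbf 1\mathbf 1^\top/N\succeq I/(m+1).$$
The smallest singular value of $\Xi$ is at least $\sqrt{d'}-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ [14]. Taking $t=2$, it is at least $\sqrt d/2$ with probability at least $3/4$.

On this event, some $e\in E$ with $\|e\|\le1$ solves $Xe=\frac{\sqrt d}{4m}\mathbf 1$. The vector $u=\Sigma^{-1/2}e/2$ lies in the unit ball and satisfies $\langle u,x^i-\bar x\rangle=\sqrt d/(8m)$ for $i\le m$.

By Markov's inequality, $\max_{i\le m}\|x^i-\bar x\|\le2\sqrt{md}$ with probability at least $3/4$. So with probability at least $1/2$, some net point $u$ satisfies
$$\langle u,x^i-\bar x\rangle\ge\sqrt d/(16m)\qquad\text{for all }i\le m.$$
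Choose it as a function of the centered samples. These are independent of $\bar x$, so $\langle u,\bar x\rangle\ge0$ with conditional probability at least $1/2$. The index of $u$ then exceeds $1/2+\Delta$. Every episode thus has expected regret at least $\Delta/4$. □

## D Proof of Theorem 4.5

Put $B=e^\iota$, $N=N_k$ and $\Lambda=\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$. Write $Q_\tau(\omega)=Q(s_h^\tau,a_h^\tau;\omega)$ and
$$\xi_\tau(V)=V(s_{h+1}^\tau)-\mathcal P_hV(s_h^\tau,a_h^\tau).$$
Let $\mathcal F_h\subset\mathcal V_h$ be the class of value functions that BooVI forms from $N$ weights of norm at most $B$, with $\mathcal F_{H+1}=\{0\}$. Since $\nu$ exceeds a large constant,
$$2H\sqrt d+2\sigma\nu+16H\sqrt K\le B.\tag{D.1}$$

**Concentration Event.** Let $\beta=CH\sqrt d\,\iota$. With probability at least $1-B^{-2}$, for all $k,h$, all $V\in\mathcal F_{h+1}$ and all $\omega,\omega'$ of norm at most $B$,
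$$\Big|\sum_{\tau<k}\xi_\tau(V)\big(Q_\tau(\omega)-Q_\tau(\omega')\big)\Big|\le\beta\big(\|\omega-\omega'\|_\Lambda+B^{-1}\big).\tag{D.2}$$

To prove this, fix $h,V,\omega,\omega'$ and put $a_\tau=Q_\tau(\omega)-Q_\tau(\omega')$. The $a_\tau$ are predictable, and the $\xi_\tau$ are conditionally centered and $H$-sub-Gaussian. The scalar case of [15, Theorem 1] states that, with probability at least $1-\delta$, for all $k$,
$$\Big(\sum_{\tau<k}\xi_\tau a_\tau\Big)^2\le H^2A_k\log\frac{B^2A_k}{\delta^2},\qquad A_k=B^{-2}+\sum_{\tau<k}a_\tau^2.$$
Here $\sum a_\tau^2\le\|\omega-\omega'\|_\Lambda^2\le4KB^2$.

Moving each weight by at most $\varepsilon$ moves the value function by at most $2\nu\varepsilon$. Hence the triples $(V,\omega,\omega')$ have a $B^{-4}$-net of logarithmic size $O(Nd\iota)=O(d\iota^2)$. Rounding to this net changes the sum and the norm in (D.2) by $O(B^{-1})$. A union bound proves the claim.

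**Posterior Radius and Width.** Let $R=C_2\sigma\kappa\sqrt d\,\iota$ for a large constant $C_2$, and let $w=\sigma^2/(64R)$. Then $R\ge\max\{\beta,\sigma\}$. If the constant in Theorem 4.5 is large enough,
$$R\le\sigma\nu,\qquad B^{-1}\le w\le R/7,\qquad\nu\ge4NR/w.\tag{D.3}$$

**Lemma D.1.** Suppose (D.2) holds at $(k,h)$ and $V=\widetilde V_{h+1}^k\in\mathcal F_{h+1}$. Then:

(i) $p_h^k(\|\omega-\omega_V\|_\Lambda>R)\le B^{-4}$.

(ii) For $\phi\ne0$, any interval of length $w\|\phi\|_{\Lambda^{-1}}$ contains $\langle\phi,\omega\rangle$ with posterior probability at most $1/2$.

*Proof.* Write $p_h^k\propto e^{-\ell/\sigma^2}$ with $\ell(\omega_V)=0$. Define
$$T(\omega)=\big(\omega-\omega_V,\ (Q_\tau(\omega)-Q_\tau(\omega_V))_{\tau<k}\big).$$
The slope bounds give $\frac12\|\omega-\omega'\|_\Lambda\le\|T(\omega)-T(\omega')\|\le\|\omega-\omega'\|_\Lambda$. Assumption 4.2 gives
$$\ell(\omega)=\tfrac12\|T(\omega)\|^2+\langle\omega_V,\omega-\omega_V\rangle-\sum_{\tau<k}\xi_\tau(V)\big(Q_\tau(\omega)-Q_\tau(\omega_V)\big).\tag{D.4}$$

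Let $r=\|\omega-\omega_V\|_\Lambda$. The middle term has magnitude at most $\beta r$. If $\|\omega\|\le B$, the last term has magnitude at most $\beta(r+1)$. Otherwise (D.1) gives $r\ge16H\sqrt K$, and Cauchy–Schwarz bounds that term by $H\sqrt Kr\le r^2/16$. Therefore, for all $\omega$,
$$r^2/32-C\beta^2\le\ell(\omega)\le r^2+C\beta^2.\tag{D.5}$$
Comparing Gaussian integrals yields
$$p_h^k(r>R)\le8^d\exp\big\{(2C\beta^2-R^2/64)/\sigma^2\big\}\le B^{-4},$$
which is (i).

For (ii), take $\omega,\omega'$ within $\Lambda$-distance $2R$ of $\omega_V$. They have norm at most $B$, so (D.2) and (D.4) give
$$|\ell(\omega)-\ell(\omega')|\le4R\big(\|\omega-\omega'\|_\Lambda+B^{-1}\big).$$
Let $E$ be the set of $\omega$ with $r\le R$ and $\langle\phi,\omega\rangle$ in the given interval. Put $v=w\Lambda^{-1}\phi/\|\phi\|_{\Lambda^{-1}}$, so that $\|v\|_\Lambda=w$.

The eight translates $E+jv$, for $0\le j\le7$, are disjoint up to null sets. Each translation changes $\ell$ by at most $32Rw=\sigma^2/2$, so each translate has probability at least $p_h^k(E)/2$. Hence $p_h^k(E)\le1/4$. Adding the bound in (i) proves (ii). □

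**Model Estimation Error.** Let $\mathcal G$ be the event that (D.2) always holds and every sample is within $\Lambda$-distance $R$ of its $\omega_V$. Such samples have norm at most $B$, so they produce a value function in $\mathcal F_h$. Backward induction with Lemma D.1(i) gives
$$\mathbb P(\mathcal G^c)\le B^{-2}+NKHB^{-4}\le C/(KH^2).$$

Define $\zeta_h^k=\widetilde Q_h^k-r_h-\mathcal P_h\widetilde V_{h+1}^k$, so that $|\zeta_h^k|\le H$. Fix $(s,a)$ and write $\phi=\phi(s,a)$. On $\mathcal G$, every sampled value is within $R\|\phi\|_{\Lambda^{-1}}$ of $Q(s,a;\omega_V)$, which lies in $[0,H-h+1]$. Thus
$$|\zeta_h^k(s,a)|\le2\nu R\|\phi\|_{\Lambda^{-1}}.\tag{D.6}$$

For optimism, we may assume $\phi\ne0$. The hypotheses of Lemma D.1 are determined before the step-$h$ samples are drawn. When they hold, condition on the first sample and apply part (ii) to the others. Except with probability $2^{1-N}$, the sampled values then have range at least $w\|\phi\|_{\Lambda^{-1}}/4$.

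The maximum of $N$ numbers exceeds their mean by at least $1/N$ of their range. Outside this exceptional event, on $\mathcal G$, (D.3) therefore gives
$$I(s,a)-Q(s,a;\omega_V)\ge\Big(\frac{\nu w}{4N}-R\Big)\|\phi\|_{\Lambda^{-1}}\ge0.$$
It follows that $\zeta_h^k(s,a)\ge0$.

**Regret.** Since $\pi^k$ is greedy, telescoping the Bellman equations as in [16] gives
$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le\sum_h\mathbb E_{\pi^k}\zeta_h^k(s_h,a_h)-\sum_h\mathbb E_{\pi^*}\zeta_h^k(s_h,a_h).$$
Sum over $k$ and take expectations. The event $\mathcal G^c$ contributes $O(1)$.

The law of $(s_h,a_h)$ under $\pi^*$ depends only on $s_1^k$, which is fixed before sampling. The second term therefore contributes at most $KH^22^{1-N}\le1$.

For the first term, use (D.6) and the elliptical potential bound [15, Lemma 11],
$$\sum_k\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le2d\log(1+K).$$
By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Regret}(K)\le2\nu RH\sqrt{2dK\iota}+O(1).$$
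Substituting $R$ proves the theorem. □

**Remark D.2 (Explicit Bonus).** Consider instead the truncated values $Q(s,a;\widehat\omega)+\Gamma\|\phi(s,a)\|_{\Lambda^{-1}}$, where $\widehat\omega$ minimizes $\ell$. They are described by a vector and a $d\times d$ matrix, so their class has metric entropy $\widetilde O(d^2)$, as in [2, Lemma D.6]. The proof of (D.2) then applies with $\beta=\widetilde O(dH)$, and (D.5) gives $\|\widehat\omega-\omega_V\|_\Lambda\le C\beta$. With $\Gamma=C\beta$, we get $0\le\zeta_h^k\le2\Gamma\|\phi\|_{\Lambda^{-1}}$. The last step above then yields regret $\widetilde O(d^{3/2}H^2\sqrt K)$. This is the approach of [7], applied without smoothness of the link.
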